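\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\qed}{\(\hfill \square\)}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\tr}{^{\mathtt{T}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\partial}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\MM}{MM}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf Graphical Newton in Finite Precision,\\ below the Cost of Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse elimination finds the Newton step for a routine of \(m\) scalar operations and tree-width \(w\) in about \(m w^{\omega-1}\) flops, where \(\omega \le 9/4\) is the exponent of matrix multiplication. This paper lowers the exponent of the tree-width, while charging for every bit operation. The step is computed to accuracy \(\epsilon\) in \(\Ot(m w^{1.2072}\log(\kappa/\epsilon))\) expected bit operations, where \(\kappa\) measures the conditioning of the KKT system. For backward error \(\epsilon\), the dependence on \(\kappa\) disappears.
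\end{abstract}

\section{Introduction}
Most of the work in an iteration of Newton's method goes into one linear system, whose matrix is the Hessian of the objective. This matrix is usually dense, even when the routine that evaluates the objective has a simple structure.

Optimal control is the standard example. With states and controls in \(\mathbb{R}^d\), the problem is
\begin{equation}
\label{eqn:oc}
\min_{u} \sum_{i=0}^{T-1} l_i(x_i,u_i), \qquad x_{i+1} \leftarrow \varphi_i(x_i,u_i).
\end{equation}
The Hessian has order \(Td\), and yet a Riccati recursion finds the Newton step with a few \(d\times d\) matrix operations per stage \cite{pantoja}. Srinivasan and Todorov \cite{st} extended this to arbitrary computational graphs. Their run-time grows linearly with the graph, and as the cube of its tree-width.

Suppose that each stage of (\ref{eqn:oc}) takes \(O(d)\) scalar operations to evaluate, as it does when each of \(d\) units is coupled to a few others. The Riccati matrices fill in nonetheless, and every stage costs as much as a dense matrix product. This paper shows that such a cost can be avoided.

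We count \emph{bit operations}. A flop count leaves open how long the operands must be, and a method that saves flops may lose the saving in word length.

\textsc{Elimination}: The method of \cite{st} reduces the Newton step to a sparse, indefinite Karush-Kuhn-Tucker [KKT] system; see \cite{rahimi} for a recent treatment of layered networks. A system of order \(n\) and tree-width \(w\) can be solved in \(O(nw^3)\) field operations \cite{fomin}. This has been reduced to \(O(nw^2)\) \cite{fht}, and by Solomonik to \(O(nw^{\omega-1})\) \cite{solomonik}, which is the best bound that we know of in the literature. Since \(\omega\le 9/4\) \cite{openai}, the exponent of \(w\) stands at \(5/4\). The dense kernels involved can be run in finite precision at a polylogarithmic overhead \cite{ddh}. All of these methods perform dense operations of order \(w\) for every \(w\) variables that they remove.

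\textsc{Lifting}: Conjugate gradients solves a system with \(m\) nonzero entries in \(O(mn)\) exact flops. In finite precision, Peng and Vempala \cite{pv} were the first to go below \(n^\omega\) for general sparse systems. Kelner \cite{kelner} has recently reached \(\Ot(mn\log(\kappa/\epsilon))\) bit operations. That bound is quadratic in the size of the graph, and so loses to elimination on long chains.

Our starting point is the exact solution of a slightly perturbed system by Dixon's lifting \cite{dixon}. For one right-hand side this gives Kelner's bound, and we claim no novelty for it. We also borrow Storjohann's representation of the adjugate by outer products modulo the determinant \cite{storjohann}. Over fields, Krylov sequences have been combined with fast matrix products to obtain inverses \cite{eggsv} and submatrices of powers \cite{ks}. Further debts are noted where they arise.

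\textsc{Overview}: We cut the graph into pieces of \(s\gg w\) variables, each with a boundary of size \(O(w)\). The message of a piece is its Schur complement on that boundary.

We obtain this message without factorizing the piece. After a tiny random perturbation, the adjugate has rank one modulo the determinant. The message can then be read from two exact sparse solves and one \(w\times s\times w\) product of short integers. Per variable, a long rectangular product is cheaper than a square one.

Balancing the two costs gives an exponent \(\rho\le(1+\sqrt2)/2\), which is below \(\omega-1\) whenever \(\omega>2\). The table compares the bounds for a routine of \(m\) scalar operations. It omits polylogarithmic factors and arbitrarily small additions to exponents.

\begin{center}
\begin{tabular}{lll}
\hline
Srinivasan--Todorov \cite{st} & \(mw^3\) & flops\\
Solomonik \cite{solomonik} & \(mw^{1.25}\) & flops\\
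Kelner \cite{kelner} & \(m^2\log(\kappa/\epsilon)\) & bit ops.\\
Theorem~\ref{theo:main} & \(mw^{1.2072}\log(\kappa/\epsilon)\) & bit ops.\\
\hline
\end{tabular}
\end{center}

\section{Notation}
We use the setting of \cite{st}. Each vertex \(v\) of a directed acyclic graph \(\mathcal{G}\) carries a state \(\mathtt{S}_v\in\mathbb{R}^{n_v}\) and has a set of parents \(\pa(v)\). The parentless vertices form the set \(X\) of inputs. The objective is
\begin{equation}
\label{eqn:obj}
f(\mathtt{S}_X)=\sum_v l_v(\mathtt{S}_{v\cup\pa(v)}),\quad \mathtt{S}_v\leftarrow\varphi_v(\mathtt{S}_{\pa(v)})\ \ (v\notin X),
\end{equation}
with all functions twice continuously differentiable. The moralization \(\hat{\mathcal{G}}\) is the undirected graph formed by making each family \(\{v\}\cup\pa(v)\) a clique.

A \emph{tree decomposition} of a graph assigns a bag \(\chi(t)\) of vertices to each node \(t\) of a tree. Every vertex and edge must lie in some bag, and the bags containing any one vertex must form a subtree. By its \emph{width} we mean the largest size of a bag, a vertex of \(\hat{\mathcal{G}}\) being counted \(n_v\) times. For scalar states the least width is thus the tree-width plus one. As in \cite{st}, the decomposition is given. We assume that its number of bags is linear in the number of vertices.

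The graph of a matrix \(F\) joins \(i\) and \(j\) if \(F_{ij}\) or \(F_{ji}\) is nonzero. We write \(F[I,J]\) for a submatrix, and \(F/I\) for the Schur complement of \(F[I,I]\). Norms are Euclidean or spectral, logarithms are binary, and \(\{x\}\) is the fractional part of a number \(x\).

\textsc{Cost}: Numbers are held in binary fixed point, on a random access machine. Unlike in \cite{st}, \(\Ot(\cdot)\) hides only factors that are polylogarithmic in the dimensions and the word length.

The following facts are standard \cite{gg,wp}. Multiplication, division and modular inversion of \(L\)-bit integers cost \(\Ot(L)\). A Toeplitz matrix of order \(s\) is applied to a vector in \(\Ot(sL)\), if all entries have \(L\) bits. A fraction with numerator and denominator bounded by \(B\) is recovered in nearly linear time from its residue modulo an integer that exceeds \(2B^2\) and is prime to the denominator.

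\textsc{Matrix products}: Let \(\Ot(\MM(p,s,q)L)\) be the cost of multiplying \(p\times s\) and \(s\times q\) matrices of \(L\)-bit integers, with \(\MM(p,s,q)\ge ps+sq+pq\). Let \(\omega(k)\) be the exponent of \(w\times w^k\times w\) multiplication over \(\mathbb{Q}\), so that \(\omega=\omega(1)\). Once its denominators are cleared, a recursive bilinear algorithm lengthens its operands by \(O(\log w)\) bits. Hence
\[
\MM(w,\lceil w^k\rceil,w)=O(w^{\omega(k)+\eta}).
\]
Here and below, \(0<\eta\le 1/2\) is an arbitrarily small constant.

The function \(\omega(k)\) is continuous, convex and nondecreasing, and \(\omega(k)-k\) is nonincreasing \cite{lr}. Uzna\'nski \cite{uznanski} has shown that
\begin{equation}
\label{eqn:rect}
\omega(k)-k\le 1+\frac{1}{4k}\qquad(k\ge1);
\end{equation}
see \cite[Theorem 1.2]{avz} for the statement over every field. Define \(\rho\ge1\) as the unique solution of
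\[
\omega(\rho)-\rho=\rho.
\]
By (\ref{eqn:rect}), \(\rho\le(1+\sqrt2)/2<1.2072\).

If \(\omega>2\), then \(\rho<\omega-1\). Indeed, in that case \(\rho>1\). The convex function \(\omega(k)-k\) equals \(\omega-1\) at \(k=1\), and by (\ref{eqn:rect}) is smaller for all large \(k\). It is therefore smaller at every \(k>1\).

\section{Newton step}
We first recall the reduction to a sparse system, and then put that system in a form that needs no pivoting.

\subsection{The KKT system}
Order the states with the inputs first. Let \(J\) be the square matrix of the derivatives \(\p\varphi_v/\p\mathtt{S}_u\), with zero rows for the inputs. The constraints \(\varphi_v-\mathtt{S}_v=0\) have the Jacobian \(C=-[0\;\;I](I-J)\). Let \(W\) be the Hessian, in all the states, of
\[
\mathcal{L}=\sum_v l_v+\sum_{v\notin X}\lambda_v\tr(\varphi_v-\mathtt{S}_v).
\]
It is evaluated at the states (\ref{eqn:obj}), with \(\lambda_v=\p_v f\) supplied by reverse-mode differentiation. Put
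\begin{equation}
\label{eqn:kkt}
K=\begin{bmatrix}W&C\tr\\ C&0\end{bmatrix},\qquad b=(-\p_Xf,\,0,\,0).
\end{equation}

\begin{theo}
\label{theo:st}(Srinivasan--Todorov \cite{st}) If the Hessian \(H\) of \(f\) is nonsingular, then so is \(K\), and the input block of \(K^{-1}b\) is the Newton step \(-H^{-1}\p_Xf\).
\end{theo}
\emph{Proof.} We give a version that also shows the conditioning. Let \(P=(I-J)^{-1}\), whose input columns are the derivatives of the states. For fixed \(\lambda\), \(f\) equals \(\mathcal{L}\) along (\ref{eqn:obj}). The chosen \(\lambda\) makes \(\p_v\mathcal{L}\) vanish for \(v\notin X\), so \(H\) is the input block of \(P\tr WP\). Naming the other blocks \(H_1,H_2\), the congruence by \(\diag(P,I)\) takes \(K\) to
\begin{equation}
\label{eqn:cong}
\begin{bmatrix}H&H_1&0\\ H_1\tr&H_2&-I\\ 0&-I&0\end{bmatrix}.
\end{equation}
It changes neither \(b\) nor the input block of the unknown. Solving the block rows in the order three, one, two gives both claims.
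\qed

Let \(n\) be the order of \(K\), and let \(m\ge n\) bound its number of nonzero entries. If fan-ins and state dimensions are bounded, as they are when a routine is written out in scalar operations, then \(m=O(|V[\mathcal{G}]|)\).

Each nonzero entry of \(K\) joins two coordinates belonging to one family. Given a decomposition of \(\hat{\mathcal{G}}\) of width \(w\), replace each vertex \(v\) by the coordinates of \(\mathtt{S}_v\) and \(\lambda_v\). This yields a decomposition for \(K\) of width at most \(2w\).

We let \(\kappa\ge2\) be a known bound on both \(\norm{K}\) and \(\norm{K^{-1}}\). By (\ref{eqn:cong}), if \(\Gamma\ge2\) bounds the norms of \(W\), \(J\), \(P\) and \(H^{-1}\), then one may take \(\kappa=\Gamma^{O(1)}\).

\subsection{Regularization}
Principal blocks of \(K\) may be singular. For a small \(\mu>0\), we therefore work with
\begin{equation}
\label{eqn:F}
F=\begin{bmatrix}\mu I&K\\-K\tr&\mu I\end{bmatrix},\qquad c=\begin{bmatrix}b\\0\end{bmatrix}.
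\end{equation}
This doubles the order and the width. Call a matrix \(F\) \emph{\(\mu\)-accretive} if \(x\tr Fx\ge\mu\norm{x}^2\) for all \(x\). The matrix (\ref{eqn:F}) has this property.

\begin{lem}
\label{lem:acc}(Accretivity) If \(F\) is \(\mu\)-accretive, then so are its principal submatrices and Schur complements. Moreover, \(\norm{F^{-1}}\le1/\mu\) and \(\norm{F/I}\le\norm{F}+\norm{F}^2/\mu\).
\end{lem}
\emph{Proof.} For a principal submatrix, pad the vector with zeros. The bound on the inverse follows from \(\norm{Fx}\ge\mu\norm{x}\). For \(F/I\), extend a vector \(y\) to the vector \(x\) with \((Fx)[I]=0\). Then \(y\tr(F/I)y=x\tr Fx\ge\mu\norm{y}^2\). The last bound follows from \(\norm{F[I,I]^{-1}}\le1/\mu\).
\qed

\section{Messages}
\label{sec:msg}
Every message will have the form \(UM^{-1}V\). In this section we approximate such a product when \(M\) is large and sparse, and then when it is small and dense.

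\subsection{Exact columns}
Dixon's method \cite{dixon} needs the inverse of the matrix modulo an integer \(Q\). We shall arrange for that inverse to be the identity.

\begin{lem}
\label{lem:lift}(Lifting) Let \(2\le s\le2^L\le Q\le2^{2L}\). Let \(A\in\Z^{s\times s}\) satisfy \(A\equiv I\pmod Q\) and \(\norm{A}\le2^{17L}\). Suppose that \(A\) can be applied to a vector of \(O(L)\)-bit integers in \(\Ot(mL)\) bit operations, where \(m\ge s\). Then a column of \(A^{-1}\) can be found exactly in \(\Ot(msL)\) bit operations.
\end{lem}
\emph{Proof.} Note that \(\det A\equiv1\pmod Q\). Starting from the unit vector \(r_0\), put
\[
u_i=r_i\bmod Q,\qquad r_{i+1}=(r_i-Au_i)/Q.
\]
These vectors are integral. Since \(\norm{r_{i+1}}\le\norm{r_i}/2+\sqrt s\norm{A}\), their entries have \(O(L)\) bits. By induction,
\[
A\sum_{i<t}Q^iu_i=r_0-Q^tr_t.
\]
Thus \(t=35s\) steps give \(A^{-1}r_0\) modulo \(Q^t\). By Cramer's rule, the entries of this vector have numerators and denominators at most \(2^{17Ls}\). As \(Q^t>2\cdot2^{34Ls}\), each of the \(s\) entries is recovered in \(\Ot(sL)\) operations.
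\qed

\subsection{A coprime cofactor}
Next we make one cofactor coprime to the determinant, by a perturbation that is cheap to apply. Random perturbations were used to simplify Smith forms in \cite{egv}. The treatment of large primes follows Ekedahl's sieve \cite{ekedahl,poonen}.

\begin{lem}
\label{lem:cop}(Coprimality) Let \(s\ge2\), let \(Q\) be a positive multiple of \(50!\), and let \(A_0\in\Z^{s\times s}\) satisfy \(A_0\equiv I\pmod Q\). Let \(h,R\) be positive integers with
\[
\norm{A_0}+sQR\le2^h,\qquad R\ge32s^4h.
\]
Let \(T_{ij}=t_{j-i}\), where the \(t_i\) are independent and uniform on \(\{0,\dots,R-1\}\), and put \(A=A_0+QT\). With probability at least \(3/4\), the integers \(\det A\) and \((\adj A)_{1s}\) are coprime.
\end{lem}
\emph{Proof.} Call a prime \(\pi\) \emph{bad} if it divides both integers. Since \(\det A\equiv1\pmod Q\), we need only consider \(\pi\nmid Q\), and so \(\pi>50\). Each \(Qt_i\) then takes any given residue modulo \(\pi\) with probability at most \(1/\pi+1/R\).

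\emph{Primes \(\pi\le R/s\).} Work over \(\mathbb{F}_\pi\). If \(\pi\) is bad, then there is a nonzero \(x\) with \(Ax=0\) and \(x_1=0\), or a nonzero \(y\) with \(A\tr y=0\) and \(y_s=0\). This is clear if the kernel has dimension at least two. If it has dimension one, then \(\adj A=xy\tr\) for nonzero right and left kernel vectors, and \(x_1y_s=0\).

Fix \(x\ne0\), and let \(x_j\) be its last nonzero entry. Row \(i\) of \(Tx\) contains \(t_{j-i}\) with a nonzero coefficient, and no variable of higher index. Taken in the order \(i=s,\dots,1\), each equation of \(Ax=0\) thus prescribes the residue of a new variable. Hence
\[
\Pr[Ax=0]\le(1/\pi+1/R)^s\le \mathrm{e}\,\pi^{-s}.
\]
The same holds for \(A\tr\), since \(T\tr\) is also Toeplitz. A hyperplane contains fewer than \(\pi^{s-1}/(\pi-1)\) lines through the origin. So \(\pi\) is bad with probability at most \(2\mathrm{e}/(\pi(\pi-1))\). The sum over \(\pi>50\) is at most \(2\mathrm{e}/50<1/8\).

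\emph{Primes \(\pi>R/s\).} Fix all the variables except \(t_0,t_1\), and write
\[
A=A_1+\xi I+\theta Z,\qquad \xi=Qt_0,\quad\theta=Qt_1,
\]
where \(Z\) has ones on the superdiagonal and zeros elsewhere. Regard \(\phi=\det A\) and \(\psi=(\adj A)_{1s}\) as polynomials in \(\xi,\theta\). The first is monic of degree \(s\) in \(\xi\), with roots \(\xi_1,\dots,\xi_s\). Let
\[
\Res(\theta)=\prod_{i}\psi(\xi_i,\theta).
\]
This is the determinant of multiplication by \(\psi\) on \(\Z[\theta][\xi]/(\phi)\), and so lies in \(\Z[\theta]\).

The numbers \(-\xi_i/\theta\) are the eigenvalues of \(Z+A_1/\theta\). As \(Z\) is nilpotent, they tend to zero when \(\theta\to\infty\). It follows that
\[
\psi(\xi_i,\theta)/\theta^{s-1}\to(\adj Z)_{1s}=\pm1.
\]
So \(\Res\) has degree exactly \(s(s-1)\), and \(\Res(Qt_1)=0\) with probability at most \(s^2/R\).

Fix a value of \(t_1\) with \(\Res(Qt_1)\ne0\). We have \(|\xi_i|\le\norm{A_1+\theta Z}\le2^h\), and hence \(|\psi(\xi_i,\theta)|\le2^{(h+1)(s-1)}\). The integer \(\Res(Qt_1)\) therefore has at most \(s^2(h+1)\) prime factors, and these do not depend on \(t_0\). Every bad prime is among them, because \(\phi\) and \(\psi\) have a common root modulo it.

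Modulo any one of these primes, \(\phi\) has at most \(s\) roots. If the prime exceeds \(R/s\), it is thus bad with probability at most \(s(s+1)/R\) over \(t_0\). The large primes contribute at most
\[
\frac{s^2+s^3(s+1)(h+1)}{R}\le\frac{4s^4h}{R}\le\frac18
\]
in all. Adding the two contributions proves the lemma.
\qed

\subsection{Sparse messages}
Algorithm~\ref{alg:msg} scales \(M\) up until the wanted matrix is so small that it is determined modulo one. The two lemmas supply it modulo one as an outer product of long integers. Only its leading bits are then formed, by the splitting that is used for argument reduction in \cite{ph}.

\begin{algorithm}[h]
\caption{Sparse message}
\label{alg:msg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} \(M\in\Z^{s\times s}\), \(U\in\Z^{p\times s}\), \(V\in\Z^{s\times q}\), \(L\).
\STATE \(Q\leftarrow50!\cdot2^L\), \(R\leftarrow2^{6L}\), \(h\leftarrow17L\), \(\nu\leftarrow2^{13L}Q\).
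\STATE Draw \(T\) as in Lemma~\ref{lem:cop}. Let \(A=\nu M+I+QT\), held implicitly.
\STATE Find the last column and first row of \(A^{-1}\) exactly. Write \((A^{-1})_{1s}=g/D\) in lowest terms, with \(D>0\).
\STATE \(x\leftarrow DA^{-1}e_s\), \(y\tr\leftarrow De_1\tr A^{-1}\). If either is not integral, {\bfseries return} \(0\).
\STATE \(\alpha\leftarrow g^{-1}Ux\bmod D\), \(\beta\leftarrow V\tr y\bmod D\).
\STATE Expand \(\alpha_i=\sum_{t=0}^{s-1}a_{it}2^{ht}\), with \(0\le a_{it}<2^h\).
\STATE \(\gamma_{tj}\leftarrow\lfloor2^{3h}\{2^{ht}\beta_j/D\}\rfloor\) for \(0\le t<s\).
\STATE Form the matrix product \(a\gamma\). Let \(\hat Y\) be \(2^{-3h}a\gamma\), reduced entrywise modulo one into \([-1/2,1/2)\).
\STATE {\bfseries return} \(\nu\hat Y\).
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem:sparse}(Sparse message) Let \(M,U,V\) have at most \(m\) nonzero entries altogether. Let \(L\ge250\), and suppose that \(s,p,q\) and the norms of \(M,M^{-1},U,V\) are at most \(2^L\). Algorithm~\ref{alg:msg} uses
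\[
\Ot\big((ms+\MM(p,s,q))L\big)
\]
bit operations. With probability at least \(3/4\), it returns every entry of \(UM^{-1}V\) to within \(2^{-L}\).
\end{lem}
\emph{Proof.} If \(s=1\) we divide directly, so let \(s\ge2\). As \(50!<2^{250}\), we have \(Q\le2^{2L}\) and \(\nu\le2^{15L}\). With \(A_0=\nu M+I\),
\[
\norm{A}\le\norm{A_0}+sQR\le2^{16L}+1+2^{9L}\le2^h.
\]
Also \(32s^4h\le544L\,2^{4L}\le R\). Lemmas~\ref{lem:lift} and~\ref{lem:cop} therefore apply, the former to both \(A\) and \(A\tr\). Since \(D\le|\det A|\le2^{hs}\), the \(s\) digits of Line~7 suffice.

\emph{The perturbation.} We have \(A=\nu(M+E)\), where \(\norm{E}\le sQR/\nu\le2^{-6L}\). Hence \(\norm{(M+E)^{-1}}\le2^{L+1}\) and \(\norm{(M+E)^{-1}-M^{-1}}\le2^{1-4L}\). The matrix \(Y=UA^{-1}V\) thus satisfies
\begin{equation}
\label{eqn:Y}
\norm{\nu Y-UM^{-1}V}\le2^{1-2L},\qquad\norm{Y}<1/4.
\end{equation}

\emph{The outer product.} Assume the event of Lemma~\ref{lem:cop}. Then \(D=|\det A|\), and \(G=DA^{-1}\) equals \(\pm\adj A\). By Jacobi's identity, every \(2\times2\) minor of the adjugate is divisible by the determinant. In particular,
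\[
G_{1s}G_{ij}\equiv G_{is}G_{1j}\pmod D
\]
for all \(i,j\). This says that \(gG\equiv xy\tr\pmod D\). It follows that \(UGV\equiv\alpha\beta\tr\pmod D\), and so
\[
Y_{ij}\equiv\frac{\alpha_i\beta_j}{D}\equiv\sum_{t=0}^{s-1}a_{it}\left\{\frac{2^{ht}\beta_j}{D}\right\}\pmod1.
\]
Replacing each fractional part by \(2^{-3h}\gamma_{tj}\) changes the sum by less than \(s2^{-2h}\le2^{-h}\). Since \(|Y_{ij}|<1/4\), Line~9 selects the right representative, and \(|\hat Y_{ij}-Y_{ij}|\le2^{-h}\). By (\ref{eqn:Y}), the output has entrywise error at most \(2^{-2L}+2^{1-2L}\le2^{-L}\).

\emph{The cost.} A product with \(A\) or \(A\tr\) consists of a sparse product and a Toeplitz product. As \(m\ge s\), Lines~4 and~5 cost \(\Ot(msL)\). Line~6 performs \(O(m+p+q)\) operations on integers of \(O(sL)\) bits. The numbers \(\gamma_{tj}\) are windows of the binary expansion of \(\beta_j/D\), so one division to \(h(s+2)\) places gives all of column \(j\). Line~9 is a \(p\times s\times q\) product of \(O(L)\)-bit integers. These bounds hold whether or not the event of Lemma~\ref{lem:cop} occurs.
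\qed

Taking the entrywise median of \(O(\log(1/\zeta))\) independent runs lowers the probability of failure to \(\zeta\).

\subsection{Dense messages}
The following is a form of the logarithmic stability of inversion, due to Demmel, Dumitriu and Holtz \cite{ddh}.

\begin{lem}
\label{lem:dense}(Dense inverse) Let \(M\in\Z^{p\times p}\), with \(p\), \(\norm{M}\) and \(\norm{M^{-1}}\) at most \(2^L\). Then \(M^{-1}\) can be found to within \(2^{-L}\) in \(\Ot(p^{\omega+\eta}L)\) bit operations.
\end{lem}
\emph{Proof.} We have \(M^{-1}=(M\tr M)^{-1}M\tr\). It suffices to invert, to within \(\delta\le1\), a symmetric \(B\) with spectrum in \([1/\Gamma,\Gamma]\), where \(\Gamma\ge2\) and \(\log(\Gamma/\delta)=O(L)\).

Split \(B\) into halves. Both \(B_{11}\) and its Schur complement \(S\) have their spectra in the same interval. Let \(\delta'=\delta(2\Gamma)^{-c_0}\), for a large absolute constant \(c_0\). Invert \(B_{11}\) recursively to within \(\delta'\), and form from the result a rounded symmetric \(S'\) with \(\norm{S'-S}\le2\Gamma^2\delta'\). The spectrum of \(S'\) lies in \([1/(2\Gamma),2\Gamma]\), and \(\norm{S'^{-1}-S^{-1}}\le4\Gamma^4\delta'\). Invert \(S'\) recursively to within \(\delta'\).

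The blocks of \(B^{-1}\) are fixed polynomials in \(B_{11}^{-1}\), \(B_{12}\), \(B_{21}\) and \(S^{-1}\). Substituting the approximations gives an error \(\Gamma^{O(1)}\delta'\le\delta/2\), and we round the result to within \(\delta/2\).

At depth \(i\), the spectral bound is at most \(2^i\Gamma\), and the word length is \(O(L+i\log(2^i\Gamma))\). This is \(O(L\log(2p))\) throughout. Each call makes two half-sized calls and \(O(1)\) matrix products, which gives the bound.
\qed

\section{Message Passing}
In this section \(K\) may be any square matrix with \(\norm{K},\norm{K^{-1}}\le\kappa\), whose graph has a decomposition of width \(w\). We choose an elimination order for the matrix \(F\) of (\ref{eqn:F}), bound the effect of inexact messages, and add up the cost.

\subsection{Coarse decomposition}
An \emph{elimination plan} consists of a partition \(I_1,\dots,I_N\) of the indices of \(F\) into nonempty sets, and boundaries \(\p_j\subset I_{j+1}\cup\dots\cup I_N\). Step \(j\) deletes the rows and columns \(I_j\), and may alter the block \(\p_j\times\p_j\) arbitrarily. We require that, when step \(j\) begins, all neighbours of \(I_j\) lie in \(I_j\cup\p_j\).

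\begin{lem}
\label{lem:plan}(Pieces) For every integer \(s\ge1\), one can find in time \(\Ot(nw+m)\) a plan with \(N=O(1+n/s)\) and all \(|\p_j|\le4w\), whose steps are of two kinds. In a \emph{sparse} step, \(|I_j|<s\) and \(I_j\) meets no boundary \(\p_i\). In a \emph{dense} step, \(|I_j|\le4w\).
\end{lem}
\emph{Proof.} We use the standard closure under lowest common ancestors. The matrix \(F\) has \(2n\) indices, and bags of size at most \(2w\). Root the tree, and make it binary by copying bags. Assign each index to the highest node whose bag contains it.

Working upwards, let the weight of a node be its number of assigned indices plus the weights of its unmarked children. Mark the node if its weight is at least \(s\). This marks at most \(2n/s\) nodes. Mark also the root, and the lowest common ancestor of every two marked nodes. There are now \(O(1+n/s)\) marks and, the tree being binary, \(O(1+n/s)\) components of unmarked nodes.

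Each component has fewer than \(s\) assigned indices. It is adjacent to one marked node above it. It is adjacent to at most one below it, since the lowest common ancestor of two such nodes would lie in the component.

Let \(\Sigma\) be the union of the marked bags. An index outside \(\Sigma\) occurs in exactly one component, and is assigned there. An index of \(\Sigma\) that occurs in a component occurs also in an adjacent marked bag. For each component we therefore make a sparse step. Its set \(I_j\) consists of the indices outside \(\Sigma\) that occur in the component, and \(\p_j\) is the union of the adjacent marked bags. These steps come first.

Now join each marked node \(t\) to its nearest marked proper ancestor \(t^+\), and put \(\chi'(t)=\chi(t)\cup\chi(t^+)\). At the root, bags indexed by \(t^+\) are read as empty. The marked nodes whose bag \(\chi\) contains a given index are connected in this new tree, because the marks are closed under lowest common ancestors. Passing to \(\chi'\) only adds their children. Each boundary used so far, and each edge within \(\Sigma\), lies in some \(\chi'(t)\). Hence \(\chi'\) is a tree decomposition of the matrix that remains.

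Visit the marked nodes, children before parents, and make a dense step with
\[
I_j=\chi'(t)\setminus\chi'(t^+),\qquad\p_j=\chi'(t)\cap\chi'(t^+).
\]
At that moment the indices of \(I_j\) occur in no other remaining bag, so their neighbours lie in \(\chi'(t)\). As \(\p_j\subset\chi'(t^+)\), the remaining bags still form a decomposition after the step. Steps with empty \(I_j\) are dropped.
\qed

\subsection{Inexact elimination}
Let \(\Theta=2^\ell\ge16n\kappa\), where \(\ell\) is an integer, and put
\[
\mu=\Theta^{-2},\qquad\delta=\Theta^{-10}.
\]
In Algorithm~\ref{alg:mp}, the sign `\(\approx\)' means that the right-hand side is evaluated, from the stored operands, with an error of norm at most \(\delta\). The result is stored in multiples of \(\Theta^{-11}\). Rounding to this grid accounts for less than \(\delta/2\) of the error.

\begin{algorithm}[h]
\caption{Coarse message passing}
\label{alg:mp}
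\begin{algorithmic}[1]
\STATE {\bfseries function} Prepare(\(K\))
\STATE \(F_1\approx F\), keeping zero entries zero.
\FOR{\(j=1,\dots,N\)}
\STATE \(M_j\leftarrow F_j[I_j,I_j]\), \(U_j\leftarrow F_j[\p_j,I_j]\), \(V_j\leftarrow F_j[I_j,\p_j]\).
\STATE \(G_j\approx U_jM_j^{-1}V_j\).
\STATE Obtain \(F_{j+1}\) from \(F_j\) by deleting \(I_j\), and subtracting \(G_j\) on \(\p_j\times\p_j\).
\ENDFOR
\STATE {\bfseries function} Solve(\(b\))
\STATE \(c_1\approx(b,0)\).
\FOR{\(j=1,\dots,N\)}
\STATE \(g_j\approx U_jM_j^{-1}c_j[I_j]\).
\STATE Obtain \(c_{j+1}\) from \(c_j\) by deleting \(I_j\), and subtracting \(g_j\) on \(\p_j\).
\ENDFOR
\FOR{\(j=N,\dots,1\)}
\STATE \(x[I_j]\approx M_j^{-1}(c_j[I_j]-V_jx[\p_j])\).
\ENDFOR
\STATE {\bfseries return} the second half \(z\) of \(x\).
\end{algorithmic}
\end{algorithm}

The error in a message can be charged to the original matrix. Errors therefore add along the tree, however deep it is, and the word length stays \(O(\ell)\).

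\begin{lem}
\label{lem:err}(Stability) Let \(\norm{b}\le1\). Every operand in Algorithm~\ref{alg:mp}, and every \(M_j^{-1}\), has norm \(\Theta^{O(1)}\). The output satisfies \(\norm{Kz-b}\le1/\Theta\).
\end{lem}
\emph{Proof.} Write \(F_1=F+\Delta_0\) and \(F_{j+1}=F_j/I_j+\Delta_j\). Let \(e_0\) be the error in \(c_1\), let \(e_j\) be the error made in forming \(c_{j+1}\), and let \(f_j\) be that made in forming \(x[I_j]\). Each has norm at most \(\delta\), and is padded with zeros where needed. Since \(N\le2n\), we have \((N+1)\delta\le\Theta^{-9}\le\mu/4\).

The errors \(\Delta_j\) and \(e_j\) are supported on the indices that survive step \(j\). Adding them thus commutes with the first \(j\) eliminations. By induction, \((F_j,c_j)\) is the exact result of eliminating \(I_1,\dots,I_{j-1}\) from
\[
\Big(F+\sum_{i<j}\Delta_i,\;\;c+\sum_{i<j}e_i\Big).
\]
This matrix is \(\mu/2\)-accretive with norm at most \(2\kappa\), and this vector has norm at most \(2\). Lemma~\ref{lem:acc} shows that \(F_j\) is \(\mu/2\)-accretive, that \(\norm{M_j^{-1}}\le2/\mu\), and that
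\[
\norm{F_j}\le2\kappa+\frac{8\kappa^2}{\mu}\le\Theta^4,\qquad\norm{c_j}\le2+\frac{8\kappa}{\mu}\le\Theta^4.
\]

Let \(x_j\) be the restriction of \(x\) to \(I_j\cup\dots\cup I_N\), and let \(r_j=F_jx_j-c_j\). Substituting the formula for \(x[I_j]\) gives
\[
r_j=r_{j+1}-\Delta_jx_{j+1}+e_j+F_jf_j,
\]
with \(r_{N+1}\) and \(x_{N+1}\) empty. Summing,
\begin{equation}
\label{eqn:res}
\norm{r_j}\le\Theta^{-9}(\norm{x_j}+2\Theta^4).
\end{equation}
Accretivity gives \((\mu/2)\norm{x_j}\le\norm{c_j}+\norm{r_j}\). With (\ref{eqn:res}), this yields \(\norm{x_j}\le8\Theta^6\). The bound on each operand has used only the accuracy of steps executed before it is needed, so the first claim follows.

The vector \(Fx-c=r_1-\Delta_0x+e_0\) is a sum of \(N+1\) terms of the same kind. Its norm is thus at most \(\Theta^{-9}\cdot10\Theta^6\le\mu\). Hence
\[
\norm{(F-\mu I)x-c}\le\mu(1+\norm{x}).
\]
The inverse of \(F-\mu I\) has norm at most \(\kappa\). So \(\norm{x}\le\kappa(1+\mu+\mu\norm{x})\), which gives \(\norm{x}\le3\kappa\). The first half of \((F-\mu I)x-c\) is \(Kz-b\), and its norm is at most \(4\kappa\mu\le1/\Theta\).
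\qed

\subsection{Run-time}
The size of the pieces is still free. We take \(s=\lceil w^k\rceil\), and obtain higher accuracy by iterative refinement.

\begin{theo}
\label{theo:lin}(Linear systems) Fix a rational \(k\ge1\). Let \(K\) have order \(n\), at most \(m\ge n\) nonzero entries, and a given tree decomposition of width \(w\). Let \(\norm{K},\norm{K^{-1}}\le\kappa\), \(\norm{b}\le1\) and \(0<\epsilon\le1/2\), and let the entries of \(K\) and \(b\) have \(O(\log(n\kappa/\epsilon))\) bits. There is a Las Vegas algorithm that finds \(z\) with \(\norm{Kz-b}\le\epsilon/\kappa\), and hence \(\norm{z-K^{-1}b}\le\epsilon\), in an expected
\begin{equation}
\label{eqn:cost}
\Ot\big(mw^k\log(\kappa/\epsilon)+nw^{\omega(k)-k+\eta}\log\kappa\big)
\end{equation}
bit operations.
\end{theo}
\emph{Proof.} Put
\[
\ell=\Big\lceil\log(16n\kappa)+\frac{\log(1/\epsilon)}{w}\Big\rceil,\qquad t=\Big\lceil\frac{\log(\kappa/\epsilon)}{\ell}\Big\rceil.
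\]
Then \(t\le w\) and \(t\ell=O(\log(n\kappa/\epsilon))\). If \(s\le n\), use the plan of Lemma~\ref{lem:plan}, which has \(N=O(n/s)\). If \(s>n\), use one sparse step that contains all \(2n<2s\) indices. Its boundary is empty, so no \(G_j\) or \(g_j\) is needed.

By Lemma~\ref{lem:err}, all operands become \(O(\ell)\)-bit integers when scaled by a fixed power of \(\Theta\), and all the inverses have norm \(2^{O(\ell)}\). Lemmas~\ref{lem:sparse} and~\ref{lem:dense} therefore deliver the accuracy \(\delta/2\), before rounding, with \(L=O(\ell)\).

\emph{Prepare.} In a sparse step \(I_j\) meets no boundary, so \(M_j,U_j,V_j\) are submatrices of \(F_1\). If they have \(m_j\) nonzero entries, then \(m_j\ge|I_j|\) and \(\sum m_j=O(m)\). By Lemma~\ref{lem:sparse}, the message \(G_j\) costs \(\Ot((m_js+w^{\omega(k)+\eta})\ell)\).

In a dense step we compute \(M_j^{-1}\) by Lemma~\ref{lem:dense}, and store it. A sufficiently small tolerance \(\Theta^{-O(1)}\) serves for all its later uses. This inverse and \(G_j\) cost \(\Ot(w^{\omega+\eta}\ell)\). As \(\omega\le\omega(k)\), the total for Prepare is
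\begin{equation}
\label{eqn:prep}
\Ot\big((ms+nw^{\omega(k)-k+\eta})\ell\big).
\end{equation}

\emph{Solve.} A sparse step applies Lemma~\ref{lem:sparse} at most twice, with \(q=1\) and with \(U\) equal to \(U_j\) or the identity. This costs \(\Ot((m_j+w)s\ell)\). A dense step uses the stored inverse, and costs \(\Ot(w^2\ell)\). Since \(Nw=O(n)\), one call to Solve costs \(\Ot(ms\ell)\).

\emph{Refinement.} Call Prepare once. Starting from \(b_0=b\), put
\[
z_i=\mathrm{Solve}(b_i),\qquad b_{i+1}=\Theta(b_i-Kz_i),
\]
the latter being evaluated exactly. By Lemma~\ref{lem:err}, \(\norm{b_i}\le1\) for all \(i\). The vector \(z=\sum_{i<t}\Theta^{-i}z_i\) has the residual \(b-Kz=\Theta^{-t}b_t\), of norm at most \(\epsilon/\kappa\).

The entries of \(b_i\) keep \(O(\log(n\kappa/\epsilon))\) bits, so the \(t\le w\) exact updates cost \(\Ot(mw\log(\kappa/\epsilon))\). The calls to Solve cost \(\Ot(mst\ell)\). In the second term of (\ref{eqn:prep}), the part \(\log(1/\epsilon)/w\) of \(\ell\) contributes \(\Ot(nw\log(1/\epsilon))\), because \(\omega(k)-k+\eta\le2\). The sum of all these costs is within (\ref{eqn:cost}).

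\emph{Randomness.} Lemma~\ref{lem:sparse} is invoked \(O(n^2)\) times. With a median of \(O(\log n)\) runs each time, all invocations succeed with probability at least \(1/2\). We abandon an attempt that overruns its time bound, and accept \(z\) only after checking its residual exactly. The expected number of attempts is at most two.
\qed

\begin{theo}
\label{theo:main}(Newton step) Let \(f\) have the form (\ref{eqn:obj}) and a nonsingular Hessian \(H\), and let a tree decomposition of \(\hat{\mathcal{G}}\) of width \(w\) be given. Let \(m\) and \(\kappa\) be as defined for (\ref{eqn:kkt}), and let \(0<\epsilon\le1/2\). A Las Vegas algorithm finds the Newton step to within \(\epsilon\norm{\p_Xf}\) in an expected
\[
\Ot\big(mw^{\rho+\eta}\log(\kappa/\epsilon)\big)
\]
bit operations, and in particular in \(\Ot(mw^{1.2072}\log(\kappa/\epsilon))\). It reads the entries of \(K\), and of the normalized gradient, to \(O(\log(n\kappa/\epsilon))\) bits.
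\end{theo}
\emph{Proof.} We may assume \(b\ne0\), and scale it by a power of two so that \(1/8\le\norm{b}\le1/2\). Round \(K\) and \(b\), with errors of norm at most \(\epsilon/(64\kappa^2)\). The norms of the rounded matrix and its inverse are at most \(2\kappa\), and the solution moves by at most \(\epsilon/16\).

Apply Theorem~\ref{theo:lin} with tolerance \(\epsilon/16\), width \(2w\), and a rational \(k\in[\rho,\rho+\eta]\). Since \(\omega(k)-k\le\rho\) and \(n\le m\), the cost (\ref{eqn:cost}) is as claimed. The total error is at most \(\epsilon/8\le\epsilon\norm{b}\), and Theorem~\ref{theo:st} identifies the input block of the solution.
\qed

The Newton step has norm at least \(\norm{\p_Xf}/\norm{H}\). Relative error \(\epsilon\) is thus obtained by dividing the tolerance by \(\max(1,\norm{H})\).

\subsection{Extensions}
\textsc{Ill-conditioned systems}: On long chains, \(\kappa\) can be exponentially large. The usual guarantee of a stable direct solver is then a small backward error, and this is available without any bound on \(\kappa\).

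\begin{cor}
(Backward error) Let \(K\) be symmetric and possibly singular, with \(n,m,w,\epsilon\) as in Theorem~\ref{theo:lin}. Let \(K\) and \(b\) be scaled so that \(\max|K_{ij}|\) and \(\norm{b}\) lie in \([1/2,1]\), and let their entries have \(O(\log(n/\epsilon))\) bits. In an expected \(\Ot(mw^{\rho+\eta}\log(1/\epsilon))\) bit operations, one can find \(z\) such that \((K+E)z=b\) for some \(E\) with \(\norm{E}\le\epsilon\norm{K}\).
\end{cor}
\emph{Proof.} Note that \(1/2\le\norm{K}\le n\). Let \(\sigma_0\) be the power of two in \((\epsilon/(32n),\epsilon/(16n)]\), and draw \(\sigma\) uniformly from \(\{\sigma_0,2\sigma_0,\dots,4n\sigma_0\}\). Each eigenvalue of \(-K\) is closer than \(\sigma_0/2\) to at most one of these values. With probability at least \(3/4\), the number \(\kappa=64n/\epsilon\) is thus a valid bound for \(K+\sigma I\) and its inverse.

Make one time-limited attempt of Theorem~\ref{theo:lin} on this matrix, with \(k\) as in Theorem~\ref{theo:main}. With probability at least \(3/8\) overall, it returns \(z\) with
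\[
\norm{(K+\sigma I)z-b}\le\epsilon/(128n).
\]
Then \(\norm{z}\ge1/(8n)\). As \(\sigma\le\epsilon/4\), it follows that \(\norm{Kz-b}\le(\epsilon/2)\norm{z}\). Repeat with a fresh \(\sigma\) until this last inequality holds, and take \(E=(b-Kz)z\tr/\norm{z}^2\).
\qed

\textsc{Equality constraints}: Further constraints add rows and columns to (\ref{eqn:kkt}). Theorem~\ref{theo:lin} applies to the enlarged system whenever it is nonsingular, with \(m\), \(w\) and \(\kappa\) measured on that system. The bound therefore covers the constrained steps of \cite{st} as well.

\section{Examples}
The results are asymptotic, and we report no numerical experiments. We work out the bounds in two cases, omitting logarithmic factors and \(\eta\).

\textsc{Sparse dynamics}: Let each stage of (\ref{eqn:oc}) consist of \(O(d)\) scalar operations. Taking one bag per stage gives \(m=O(Td)\) and \(w=O(d)\). The Riccati recursion with fast matrix products costs \(Td^{2.25}\), and a general sparse solver costs \(T^2d^2\). Theorem~\ref{theo:main} gives \(Td^{2.2072}\). It forms a dense matrix only about once in \(d^{0.207}\) stages. A periodicity constraint is handled by adding \(x_0\) and the new multipliers to every bag, and leaves the bound unchanged.

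\textsc{Denser couplings}: Let \(m=nw^a\), with \(0\le a<1/4\). By (\ref{eqn:rect}), the two terms of (\ref{eqn:cost}) balance at
\[
k=\tfrac12\Big(1-a+\sqrt{1+(1-a)^2}\Big)>1.
\]
The cost is then \(nw^{1+1/(4k)}\), which is below \(nw^{5/4}\) throughout this range.

\section{Discussion}
For routines made of scalar operations, the exponent \(\omega-1\) of elimination has been lowered to \(\rho\), with all operands paid for by the bit. The only long integers are those inside a sparse message, and none is passed from one piece to another. Theorem~\ref{theo:lin} holds for all nonsingular sparse systems, and is not restricted to Newton's method.

The gain has limits. With present bounds on \(\omega(k)\), it disappears once the local derivatives have \(w^{1/4}\) entries per variable. It also narrows at very high accuracy, where refinement dominates the cost. For \(m=O(n)\), the case \(k=1\) of (\ref{eqn:cost}) is the cost of elimination followed by refinement. Some \(k>1\) does polynomially better as long as \(\log(1/\epsilon)\le w^{a}\log(n\kappa)\) for a fixed \(a<1/4\). The algorithm is also randomized, and inherits the large constants of fast rectangular multiplication.

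Since \(w\le n\), an exponent below one in the bound for linear systems would improve on \cite{kelner} for general sparse matrices. Whether the bit complexity can be made linear in the tree-width remains open, as does the derandomization of Lemma~\ref{lem:cop}.

\end{document}
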